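# Long-Term Effects Beyond the Mixing Time in Micro-Randomized Trials with Network Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** When people respond strongly to their peers, a sustained intervention can move a community to a different equilibrium, and the move may take a time exponential in the population size $n$. We ask whether a short micro-randomized trial can predict such an effect. We study logit dynamics on a weighted undirected network that is entirely unobserved, with arbitrary degrees, ties of either sign and heterogeneous units. Only the untreated population is assumed to mix. We construct an adaptive trial whose length is polynomial in $\log n$, the inverse accuracy and the untreated mixing time. It recovers the stationary average outcome under all $2^n$ sustained treatment assignments, up to an unavoidable small shift in the location of tipping points. Any design fixed in advance needs more than $n^{1/4}$ periods, even for the single effect of treating everyone, and every design needs order $\log n$ periods. The main tool is an inequality for the matrix logarithm, which shows that feedback amplifies any large unexplained part of a symmetric network.

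## 1 Introduction

A micro-randomized trial (MRT) re-randomizes each participant's treatment at many decision points (Klasnja et al., 2015). Li and Wager (2022) introduced a model for such trials in which participants react to what their network neighbors did in the previous period. A central target is the long-term total effect, the change in the stationary average outcome when the policy for the whole population changes. They estimate it for a small change in policy, on an observed network, from a trial that is long compared with the square of the largest degree. Their analysis requires peer influence weak enough to make the dynamics a contraction.

Contraction excludes the cases in which the long run differs most from the short run. Under strong peer influence a community can sustain several patterns of behavior, and an intervention may change which one prevails. The switch can take exponentially long, so that treating everyone for an entire trial shows no sign of it. If the network is unobserved and consists of many weak ties, a short trial cannot detect the individual ties either.

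We show that the long-term total effect can nevertheless be learned quickly, provided that treatment probabilities respond to past outcomes. We work with logit responses and symmetric ties. If the *untreated* population mixes in time $t_0$, then
$$T=\operatorname{poly}(t_0,\ \log n,\ 1/\epsilon)$$
periods suffice to evaluate every sustained assignment to accuracy $\epsilon$, in the sense of Theorem 7. The bound involves neither the degrees nor the mixing time under treatment, and the design uses no network data. No such bound is possible for Bernoulli, cluster, switchback or rollout designs (Theorem 8).

Section 2 gives the model and the estimands. Section 3 identifies the accuracy that a fitted model needs in order to predict the long run. Section 4 builds a trial that attains this accuracy and states the lower bounds. All proofs are in the appendix.

### 1.1 Related work

Guarantees for long-run effects under temporal interference usually assume rapid mixing under each arm being compared (Hu and Wager, 2022; Jia et al., 2023; Li and Wager, 2022). Models of Ising type have been used for causal inference by Tchetgen Tchetgen et al. (2021) and Bhattacharya and Sen (2024), on observed networks, and by Paschalidis et al. (2026), whose causal guarantee uses Dobrushin's contraction condition. Our response functions are less general than those of Li and Wager. In exchange, we drop contraction, anonymity of neighbors, knowledge of the network and the restriction to small policy changes.

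For unknown networks, Shirani and Bayati (2023) analyze interference matrices with random entries. Wang et al. (2026) study adaptive targeting under sparsity, and Gleich et al. (2026) analyze a design that discovers the graph by treating units one at a time. Ising models can be learned from their dynamics without any mixing assumption (Bresler et al., 2018; Gaitonde and Mossel, 2024). Those guarantees are entrywise, so resolving $D$ ties of strength $1/D$ takes a time polynomial in $D$. To our knowledge, no earlier result gives a duration free of both the degree and the mixing time under treatment.

Technically, our design is related to the noisy power method (Hardt and Price, 2014), to matrix multiplicative weights (Arora and Kale, 2016), and to the recovery of Laplacians from accurate matrix-vector products (Jambulapati et al., 2023). Our products have bounded inputs and noise in every coordinate, and the matrix may have full rank. The outer loop is an energy-increment argument in the style of Frieze and Kannan (1999). Continuity of free energies in the cut norm is familiar from Borgs et al. (2012). The logarithmic lower bound follows the information-growth idea of Simchowitz et al. (2018).

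## 2 Problem Setup

There are $n\ge2$ units, with outcomes $Y_{it}\in\{0,1\}$ and treatments $W_{it}\in\{0,1\}$. In a fitness app, $Y_{it}$ might record whether user $i$ ran on day $t$, and $W_{it}$ whether she was offered a reward. Let $\phi(u)=1/(1+e^{-u})$.

**Assumption 1 (Logit dynamics on an undirected network).** Given the history and $W_t$, the next outcomes are independent, with
$$Y_{i(t+1)}\sim\operatorname{Ber}\big(\phi(\theta_i(Y_t,W_t))\big),\qquad \theta_i(y,w)=a_i+b_iw_i+\sum_jJ_{ij}y_j .$$
The matrix $J$ is symmetric. For a constant $\Lambda\ge1$ and all $i$,
$$|a_i|\le\Lambda,\qquad 1/\Lambda\le|b_i|\le\Lambda,\qquad \sum_j|J_{ij}|\le\Lambda .$$

This is the logit response model for network games (Blume, 1993; Brock and Durlauf, 2001), with simultaneous updates. The diagonal of $J$ represents habit. In the notation of Li and Wager, the model includes the activation functions $f_i(y,w,z)=\phi(a_i+b_iw+c_iy+\lambda z/D_n)$ on any graph of largest degree $D_n$. The constant $\Lambda$ may be large, so contraction need not hold.

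Holding an assignment $w\in\{0,1\}^n$ fixed gives a Markov chain with positive transition probabilities. Let $\mu(w)$ be its stationary distribution.

**Assumption 2 (Washout).** There is an integer $t_0\ge1$ such that, from any state, $t_0$ periods without treatment bring the law of the outcomes within total variation distance $1/4$ of $\mu(\mathbf 0)$.

The experimenter knows $n$, $\Lambda$ and $t_0$, and observes only treatments and outcomes. The initial state is arbitrary. In an *adaptive MRT*, the treatments $W_{it}\sim\operatorname{Ber}(\pi_{it})$ are conditionally independent, with probabilities that depend on the history and on external randomness. A design is *non-adaptive* if the whole array $(W_{it})$ is drawn in advance, from any joint distribution.

### 2.1 Causal estimands

**Long-term total effect.** For sustained assignments $w,w'\in\{0,1\}^n$, let
$$V(w)=\frac1n\sum_i\mathbb E_{\mu(w)}[Y_i],\qquad \tau_{\rm LTE}(w,w')=V(w)-V(w').$$
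The effect of a full launch is $\tau_{\rm LTE}(\mathbf 1,\mathbf 0)$.

**Long-term response curve.** Let $V(w,\eta)$ be the value of $V(w)$ when every $a_i$ is replaced by $a_i+\eta$. Thus $\eta$ is a uniform incentive on the logit scale. This curve is nondecreasing, and it can rise by a constant over an interval of length $O(1/n)$. We call such a place a tipping point.

### 2.2 Notation

Constants $C,c>0$ depend only on $\Lambda$ and may change between uses. We write $\|\cdot\|$ for the Euclidean and operator norms, and set
$$\|M\|_{\rm row}=\max_i\sum_j|M_{ij}|,\qquad \|M\|_\square=\max_{x\in[-1,1]^n}\|Mx\|_1 .$$
Recall that $\|M\|^2\le\|M\|_{\rm row}\|M^\top\|_{\rm row}$. Let $\mathcal J$ be the set of symmetric matrices with $\|M\|_{\rm row}\le\Lambda$. Absolute values of vectors and matrices are entrywise.

## 3 Long-run behavior

### 3.1 The stationary distribution

Simultaneous logit dynamics are known to be reversible (Peretto, 1984). Define
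$$U_{w,\eta}(y,y')=\sum_i(a_i+b_iw_i+\eta)(y_i+y_i')+y^\top Jy',\qquad F_w(\eta)=\frac1{2n}\log\sum_{y,y'\in\{0,1\}^n}e^{U_{w,\eta}(y,y')}.$$

**Proposition 1 (Stationary distribution).** Under assignment $w$ and shift $\eta$, the chain is reversible, and two consecutive stationary states have law proportional to $e^{U_{w,\eta}}$. The function $F_w$ is convex, and $F_w'(\eta)=V(w,\eta)$.

The next example shows how far the stationary distribution can be from anything seen in a trial. Its claims are verified in Appendix A.7.

**Network Example (Two hidden camps).** Let $a_i=-106$, $b_i=100$ and $Y_0=\mathbf 0$. Compare the empty network $J=0$ with $J^s=100\,ss^\top/n$, where $s\in\{\pm1\}^n$. Both satisfy our assumptions with $\Lambda=106$ and $t_0=\lceil\log_4(4n)\rceil$. For all $|\eta|\le1$,
$$V(\mathbf 1,\eta)\le0.007\ \text{ if }J=0,\qquad V(\mathbf 1,\eta)\ge0.16\ \text{ if }J=J^s,\tag{1}$$
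while $V(\mathbf 0,\eta)\le0.007$ in both cases. Yet under $J^s$ and any design, the average outcome stays at most $0.005$ for $e^{cn}$ periods, with probability tending to one.

### 3.2 Stability of the response curve

Consider a fitted model $(\hat a,\hat b,\hat J)$ with $\hat J$ symmetric, and let $\hat\theta$ and $\hat V$ be its index and response curve. We measure its error by
$$\Delta=\max_{y,w\in\{0,1\}^n}\frac1n\big\|\hat\theta(y,w)-\theta(y,w)\big\|_1 .$$
Small $\Delta$ does not require any weak tie to be identified. It does require accuracy at every state, including states that no trial can reach.

**Proposition 2 (Stability).**

1. If $\Delta\le\epsilon^2/2$, then for all $w\in\{0,1\}^n$ and $\eta\in\mathbb R$,
$$V(w,\eta-\epsilon)-\epsilon\ \le\ \hat V(w,\eta)\ \le\ V(w,\eta+\epsilon)+\epsilon .\tag{2}$$
2. Suppose instead that $\|J\|_{\rm row}\le4\rho$ with $\rho<1$. For every policy that draws $W_{it}\sim\operatorname{Ber}(\pi_i)$ independently in each period, the true and fitted vectors of stationary means are within $n\Delta/(4(1-\rho))$ in $\ell_1$.

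Part 2 covers the re-randomized policies of Li and Wager when the dynamics contract. Part 1 holds at any strength of interaction.

## 4 Design and estimation

Fix $\epsilon\in(0,1)$ and set
$$k=\big\lceil C_0(t_0+\epsilon^{-2}\log n)\big\rceil,\qquad\sigma=k^{-2},$$
where $C_0=C_0(\Lambda)$ is large and is chosen after all other constants. If a step of the design cannot be carried out, the trial aborts and reports zeros.

### 4.1 Measuring the network with treatment pulses

A *probe* with input $x\in[-1,1]^n$ has three steps. We withhold treatment for $2kt_0$ periods, reaching a state $Y^0$. We draw $W_j^0\sim\operatorname{Ber}((1+x_j)/2)$ and observe $Y^1$. Finally, we draw $W_j^1\sim\operatorname{Ber}(1/2)$ and observe $Y^2$.

The pulse moves $Y^1$, and the network passes this movement on to $Y^2$. Probes of several amplitudes can be combined to isolate the linear part of the response.

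**Proposition 3 (Noisy products).** There is a pilot of at most $Ck^{11}$ periods after which the following hold with probability at least $1-e^{-k}$.

1. We have vectors $\bar y\in[0,1]^n$, $\hat b$ and $\hat h$ with $\|\hat b-b\|_\infty\le\sigma$ and $\|\hat h-a-J\bar y\|_\infty\le\sigma$.
2. There is a matrix $\tilde J$, fixed from then on, with $\|\tilde J-J\|\le\sigma$ and $\|\tilde J-J\|_{\rm row}\le\sigma$. At any later time and for any $x\in[-1,1]^n$, at most $Ck^{13}$ periods produce a vector $\mathsf Q(x)=\tilde Jx+\xi$. Conditionally on the past, for every positive semidefinite $H$,
$$\mathbb P\big(\xi^\top H\xi>\sigma^2\operatorname{tr}H\big)\le e^{-k}.\tag{3}$$

We call an evaluation of $\mathsf Q$ a *query*.

### 4.2 Amplifying a hidden signal

Suppose a candidate $M\in\mathcal J$ is far from $J$ in $\|\cdot\|_\square$. We need a query that exposes the error. In the two-camp example, a random input changes each index by about $n^{-1/2}$, far below the noise. Feeding responses back as inputs makes this signal grow.

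The difficulty is that inputs must stay bounded. Small groups of units can reach the bound long before a population-wide signal is visible, and removing them changes the eigenvectors. We therefore track $v^\top(\log\Sigma)v$, where $\Sigma$ is the covariance of the inputs and $v$ need not be an eigenvector. Removing coordinates outside the support of $v$ cannot decrease this quantity. The next lemma shows that feedback increases it.

**Lemma 4 (Growth of the matrix logarithm).** Let $I\preceq\Sigma\preceq\kappa I$, let $E$ be symmetric with $\|E\|\le1$, and let $\|\tilde E-E\|\le\sigma$. For a unit vector $v$, put
$$g=v^\top\big[\log(\Sigma+\tilde E\Sigma\tilde E^\top)-\log\Sigma\big]v .$$
Then $|v^\top Ev|\le\sqrt{2g}+\sigma(4+\log\kappa)$.

In particular, $g\ge(v^\top Ev)^2/2$ when $\tilde E=E$, whether or not $E$ and $\Sigma$ commute.

The *search* at $M$ builds sets $\{1,\dots,n\}=S_0\supseteq S_1\supseteq\dots\supseteq S_k$. Let $P_l$ be the coordinate projection onto $S_l$, and let $N=k^4$. For each $j=0,\dots,k-1$, perform a fresh *run* as follows.

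1. Set $G_0=I$.
2. For $l=0,\dots,j$, draw $x_1,\dots,x_N$ independently from $\mathcal N(0,P_lG_lP_l)$, and compute
$$u_m=\frac1{2\Lambda}P_l\Big[6\sqrt k\ \mathsf Q\Big(\frac{x_m}{6\sqrt k}\Big)-Mx_m\Big],\qquad G_{l+1}=\frac1N\sum_{m=1}^N\big(x_mx_m^\top+u_mu_m^\top\big).$$
3. Set $S_{j+1}=\{i\in S_j:(G_{j+1})_{ii}\le4\}$.

The search makes at most $k^6$ queries. It aborts if an input leaves $[-1,1]^n$. Carrying a covariance forward through a small sample is an idea from ensemble filtering (Evensen, 1994).

**Proposition 5 (Amplification).** Condition on a successful pilot and on the history before the search at $M\in\mathcal J$. With probability at least $1-Cnk^7e^{-k}$, the search does not abort and the following holds: if $\|J-M\|_\square\ge2\Lambda\epsilon n$, then one of its queries $x$ satisfies $\|(\tilde J-M)x\|^2\ge4n/k^3$.

### 4.3 The long-term total effect

The full trial starts with the pilot and then alternates between fitting and searching. Put $q=1+1/k$ and $\Psi(M)=\sum_i\|M_{i\cdot}\|_q^2$. In round $r$, let $J_r$ minimize $\Psi$ over
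$$\mathcal C_r=\big\{M\in\mathcal J:\ \|Mx-\mathsf Q(x)\|_\infty\le2\sigma\text{ for every query made before round }r\big\},$$
and perform the search at $J_r$. Stop at the first $r$ with $\Psi(J_{r+1})<\Psi(J_r)+n/(2k^4)$. Report $\hat J=J_r$, $\hat a=\hat h-\hat J\bar y$ and $\hat b$.

**Theorem 6 (Estimation of the dynamics).** Under Assumptions 1 and 2, this trial lasts at most $Ck^{23}$ periods. With probability at least $1-\epsilon/n$, it achieves $\Delta\le4\Lambda\epsilon$.

Together with Proposition 2, this gives our main result.

**Theorem 7 (Long-term total effect estimation).** Under Assumptions 1 and 2, for every $\epsilon\in(0,1)$ there is an adaptive MRT, depending only on $(n,\Lambda,t_0,\epsilon)$, of length
$$T\le C\big(t_0+\epsilon^{-4}\log n\big)^{23}$$
whose fitted model has the following property. With probability at least $1-\epsilon/n$, simultaneously for all $w\in\{0,1\}^n$ and $\eta\in\mathbb R$,
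$$V(w,\eta-\epsilon)-\epsilon\ \le\ \hat V(w,\eta)\ \le\ V(w,\eta+\epsilon)+\epsilon .$$

Thus all $2^n$ response curves are learned to Lévy distance $\epsilon$. The theorem also gives simultaneous confidence intervals,
$$\hat V(w,\eta-\epsilon)-\epsilon\le V(w,\eta)\le\hat V(w,\eta+\epsilon)+\epsilon ,$$
and differences at $\eta=0$ give intervals for every $\tau_{\rm LTE}(w,w')$. These remain valid at a tipping point.

The width of each interval is at most $V(w,\eta+2\epsilon)-V(w,\eta-2\epsilon)+4\epsilon$. The difference of the first two terms integrates over $\eta$ to at most $4\epsilon$. For each $w$, the width is therefore at most $4\epsilon+2\sqrt\epsilon$ outside a set of shifts of measure $2\sqrt\epsilon$.

### 4.4 Lower bounds

In the two-camp example, let $\mathbb P_0$ be the law of the trial data under $J=0$. Let $\mathbb P_1$ be its law under $J^s$, with $s$ uniformly random.

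**Theorem 8 (Limits on short trials).** As $n\to\infty$:

1. For non-adaptive designs with $T\le n^{1/4}$, the total variation distance between $\mathbb P_0$ and $\mathbb P_1$ tends to zero.
2. The same holds for arbitrary designs with $T\le c\log n$.
3. There are two models satisfying our assumptions, with the same known network and $t_0=O(\log n)$, whose values of $\tau_{\rm LTE}(\mathbf 1,\mathbf 0)$ differ by at least $0.4$. No design with $T=o(n)$ can distinguish them.

By (1), in parts 1 and 2 any estimator of $\tau_{\rm LTE}(\mathbf 1,\mathbf 0)$ has error at least $0.07$, with probability at least $1/2-o(1)$, in some model. The design of Theorem 7 with $\epsilon=0.01$ tells the same models apart in polylogarithmic time. Part 3 shows that the horizontal allowance in Theorem 7 cannot be removed.

## 5 Discussion

Li and Wager end by suggesting that the link between their model and network games deserves further study. Here the symmetry of ties, which makes the game a potential game, is used in two ways. It makes the long run a stable function of the parameters even when the dynamics are very slow. It also lets feedback uncover every large error in a fitted network.

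The result has limits. Prediction at unvisited states rests on the logit specification with a linear index. The exponent 23 has not been optimized, and the design is not practical as it stands. Fitting uses only convex programs, but computing $\hat V$ requires a Gibbs expectation, which can be hard. We do not know whether Assumption 2 can be dropped, or whether Theorem 7 extends to re-randomized policies without contraction, since those dynamics are generally not reversible.

## A Proofs

### A.1 Some lemmas

A function on $\{0,1\}^n$ has *differences* $d\in\mathbb R^n$ if flipping coordinate $j$ changes it by at most $d_j$.

**Lemma 9.** After $mt_0$ untreated periods, the state is within total variation distance $2^{-m}$ of $\mu(\mathbf 0)$. If $f$ has differences $d$, then under $\mu(\mathbf 0)$,
$$\|f-\mathbb Ef\|_{L^p}\le Cp\sqrt{t_0}\,\|d\|\qquad(p\ge1).$$

*Proof.* The first claim is the usual submultiplicativity of mixing. For the second we follow Aida and Stroock (1994).

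Let $P$ be the untreated kernel, which is reversible by Proposition 1. Applying Assumption 2 to a mean-zero eigenfunction shows that its eigenvalue satisfies $|\lambda|^{t_0}\le1/2$. Hence, for a stationary transition $(Y,Y')$ and any $g$,
$$\mathbb E\operatorname{Var}(g(Y')\mid Y)=\operatorname{Var}g-\operatorname{Var}Pg\ge(1-4^{-1/t_0})\operatorname{Var}g\ge\frac{\operatorname{Var}g}{2t_0}.$$
Given $Y$, the coordinates of $Y'$ are independent. The inequalities of Jensen and McDiarmid give $(Pe^{f/2})^2\ge e^{Pf}\ge e^{-\|d\|^2/8}Pe^f$. Taking $g=e^{f/2}$ yields
$$\big(1-t_0\|d\|^2/4\big)\,\mathbb Ee^f\le(\mathbb Ee^{f/2})^2 .$$
Normalize so that $\mathbb Ef=0$ and $t_0\|d\|^2=1$. Iterating with $f/2,f/4,\dots$ gives $\mathbb Ee^f\le\prod_{m\ge0}(1-4^{-m-1})^{-2^m}\le2$. The same holds for $-f$, and the moment bound follows. ∎

**Lemma 10.** For each $r\ge1$ there are nodes $\lambda_1,\dots,\lambda_{r+2}\in[-1,1]$ and weights with $\sum_l|\alpha_l|\le r$ such that $g'(0)=\sum_l\alpha_lg(\lambda_l)$ for every polynomial $g$ of degree at most $r$.

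*Proof.* Bernstein's inequality states that $|g'(0)|\le r\max_{[-1,1]}|g|$. By separation, the functional $g\mapsto g'(0)/r$ lies in the convex hull of the signed evaluation functionals. Apply Carathéodory's theorem in dimension $r+1$. ∎

### A.2 Proof of Propositions 1 and 2

The law proportional to $e^{U_{w,\eta}(y,y')}$ is symmetric in $(y,y')$, and its conditional law of $y'$ given $y$ is the transition kernel. Its marginal is therefore reversible and stationary. The function $F_w$ is a scaled log-partition function, so it is convex, with derivative $\mathbb E\sum_i(y_i+y_i')/(2n)=V(w,\eta)$.

For part 1 of Proposition 2, observe that
$$U_{w,0}(y,y')=y^\top\theta(y',w)+y'^\top\theta(\mathbf 0,w).$$
Thus $|\hat U_{w,\eta}-U_{w,\eta}|\le2n\Delta$ everywhere, and $|\hat F_w-F_w|\le\Delta$. By convexity,
$$\hat V(w,\eta)\le\frac{\hat F_w(\eta+\epsilon)-\hat F_w(\eta)}\epsilon\le V(w,\eta+\epsilon)+\frac{2\Delta}\epsilon .$$
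The lower bound follows in the same way from a backward difference.

For part 2, couple the true and fitted chains using common treatments and common uniform variables. Since $\phi'\le1/4$,
$$\mathbb E\|Y_{t+1}-\hat Y_{t+1}\|_1\le\rho\,\mathbb E\|Y_t-\hat Y_t\|_1+n\Delta/4 .$$
Both chains are ergodic, so we may let $t\to\infty$. ∎

### A.3 Proof of Proposition 3

A probe lasts at most $Ck^2$ periods. By Lemma 9, given the past, a batch of at most $Ck^{11}$ probes is within total variation distance $Ck^{11}4^{-k}\le e^{-k}/2$ of a batch whose starting states are independent draws from $\mu(\mathbf 0)$. It suffices to analyze such ideal batches, with failure probability $e^{-k}/2$.

Write $\mathbb E_x$ for expectation in an ideal probe with input $x$. Given $Y^0$, the $Y_j^1$ are independent. The conditional mean of $Y_j^1$ is affine in $x_j$, with slope
$$\beta_j(Y^0)=\tfrac12\big[\phi(a_j+b_j+(JY^0)_j)-\phi(a_j+(JY^0)_j)\big].$$
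Put $\bar\beta_j=\mathbb E\beta_j(Y^0)=\mathbb E_0[Y_j^1(2W_j^0-1)]$. Then $|\bar\beta_j|\ge c_1:=\phi'(3\Lambda)/(2\Lambda)$.

**Step 1: the pilot.** Let $\delta=c\sigma$ with $c$ small, and run $N_0=\lceil Ck\delta^{-4}\rceil\le Ck^9$ probes with input $0$. For each $i$, consider the logistic loss for predicting $Y_i^2$ from $(1,W_i^1,Y^1)$, over coefficients in the $\ell_1$ ball of radius $3\Lambda$.

The loss is bounded and Lipschitz in the index, and this linear class has Rademacher complexity at most $C\sqrt{\log n/N_0}$. By the contraction principle and McDiarmid's inequality, empirical and expected losses differ by at most $\delta^2/2$, uniformly over the ball and over $i$. By Hoeffding's inequality, the sample versions $\hat\beta_j$ and $\bar y_j$ of $\bar\beta_j$ and $\mathbb E_0Y_j^1$ have error at most $\delta$. These statements fail with total probability at most $Cne^{-2k}\le e^{-k}/2$.

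Choose $\check a,\check b\in[-\Lambda,\Lambda]^n$ and $\check J\in\mathcal J$ so that every unit's empirical loss is within $\delta^2$ of its minimum over the ball. The true parameters qualify, so a choice exists. Any choice has expected excess loss at most $2\delta^2$ for every unit. Let $\theta_i$ and $\check\theta_i$ denote the true and pilot indices at $(Y^1,W^1)$. Strong convexity of the loss on $[-3\Lambda,3\Lambda]$ gives
$$\mathbb E_0(\check\theta_i-\theta_i)^2\le C\delta^2 .\tag{4}$$
Since $W_i^1$ is independent of $Y^1$, taking the variance in (4) gives $|\check b_i-b_i|\le C\delta$. Taking the mean then gives $|\check a_i-a_i+((\check J-J)\bar y)_i|\le C\delta$. Part 1 follows with $\hat b=\check b$ and $\hat h=\check a+\check J\bar y$. From now on the pilot is fixed.

**Step 2: the linear response.** In each later probe, record the working response of logistic regression,
$$R_i=\check\theta_i+\frac{Y_i^2-\phi(\check\theta_i)}{\phi'(\check\theta_i)} .$$
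Its mean given $(Y^1,W^1)$ is $\theta_i+\psi(\theta_i,\check\theta_i)$, where
$$\psi(u,v)=\frac{\phi(u)-\phi(v)}{\phi'(v)}-(u-v).$$
Both partial derivatives of $\psi$ are at most $C|u-v|$ in absolute value on $[-3\Lambda,3\Lambda]^2$.

Let $m(x)=\mathbb E_xR$, and let $K$ be its Jacobian at $0$. Write $\nabla_j$ for the change when $Y_j^1$ is set to $1$ rather than $0$. Then
$$K_{ij}=J_{ij}\bar\beta_j+\mathbb E_0\big[\beta_j(Y^0)\,\nabla_j\psi(\theta_i,\check\theta_i)\big],$$
$$|\nabla_j\psi(\theta_i,\check\theta_i)|\le C\big(|J_{ij}|+|\check J_{ij}|\big)\max_{Y_j^1\in\{0,1\}}|\theta_i-\check\theta_i| .$$
Given $Y^0$, $W^1$ and the other coordinates of $Y^1$, each value of $Y_j^1$ has probability at least $\phi(-3\Lambda)$. By (4), the maximum therefore has mean at most $C\delta$. Hence $\tilde J=K\operatorname{diag}(\hat\beta)^{-1}$ satisfies
$$|\tilde J-J|\le C\delta\,(|J|+|\check J|).$$
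As $J,\check J\in\mathcal J$, both required norm bounds follow.

**Step 3: removing the nonlinearity.** Given $x$, put $x_j'=c_1x_j/(2\hat\beta_j)\in[-1,1]$, so that $\tilde Jx=(2/c_1)Kx'$.

The functions $\phi$ and $1/\phi'$ are analytic near $[-3\Lambda,3\Lambda]$, so polynomials approximate them there at a geometric rate. For each value of $W_i^1$, the function $\theta_i+\psi(\theta_i,\check\theta_i)$ is thus uniformly within $Ce^{-cr}$ of a polynomial of degree at most $r$ in $Y^1$.

Under input $\lambda x'$, conditional independence makes the mean of this polynomial a polynomial of degree at most $r$ in $\lambda$. The mean of the remainder is bounded by $Ce^{-cr}$, and its derivative at $\lambda=0$ is bounded by $Cne^{-cr}$. Lemma 10 gives
$$\Big\|\frac2{c_1}\sum_l\alpha_l\,m(\lambda_lx')-\tilde Jx\Big\|\le C\sqrt n\,(r+n)e^{-cr}\le\frac\sigma2\tag{5}$$
for $r=\lceil C\log(nk)\rceil\le Ck$. Define
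$$\mathsf Q(x)=\frac2{c_1}\sum_l\alpha_l\bar R^{(l)},$$
where $\bar R^{(l)}$ averages $R$ over $N_1$ probes with input $\lambda_lx'$.

**Step 4: the noise.** Fix $u\in\mathbb R^n$ and any input. The fluctuation of $u^\top R$ splits into three parts.

- Given $(Y^0,Y^1,W^1)$, the $R_i$ are independent and bounded.
- The conditional mean of $u^\top R$ has differences $C(|J|+|\check J|)|u|$ in $Y^1$ and $C|u|$ in $W^1$. These bits are independent given $Y^0$.
- The mean given $Y^0$ has differences $C|J|(|J|+|\check J|)|u|$ in $Y^0$.

Each difference vector has norm at most $C\|u\|$. Hoeffding's inequality, McDiarmid's inequality and Lemma 9, respectively, give
$$\|u^\top(R-\mathbb ER)\|_{L^p}\le Cp\sqrt{t_0}\,\|u\| .$$
Let $\xi^\circ=\mathsf Q(x)-\mathbb E\mathsf Q(x)$. By symmetrization and Khintchine's inequality,
$$\|u^\top\xi^\circ\|_{L^{2k}}\le Crk^{3/2}\sqrt{t_0/N_1}\,\|u\|\le\frac\sigma{20}\|u\|$$
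for a suitable $N_1\le Ck^{10}$. Diagonalizing $H$ and applying Minkowski's inequality gives $\|\xi^{\circ\top}H\xi^\circ\|_{L^k}\le\sigma^2\operatorname{tr}H/400$. Hence $\xi^{\circ\top}H\xi^\circ\le\sigma^2\operatorname{tr}H/4$ except with probability $100^{-k}$. Together with (5), this proves (3). A query uses $(r+2)N_1\le Ck^{11}$ probes. ∎

### A.4 Proof of Lemma 4

For $t\ge0$, let $A=\Sigma+tI$, $B=\tilde E\Sigma\tilde E^\top$, $z=A^{-1}v$ and $z'=(A+B)^{-1}v$. The formula
$$\log X=\int_0^\infty\big[(1+t)^{-1}I-(X+tI)^{-1}\big]\,dt\tag{6}$$
gives $g=\int_0^\infty v^\top(z-z')\,dt$. Since $A(z-z')=Bz'$,
$$v^\top(z-z')=z'^\top Bz'+(z-z')^\top A(z-z').$$
Therefore $g\ge g_1+g_2$, where
$$g_1=\int_0^\infty\|\Sigma^{1/2}\tilde E^\top z'\|^2\,dt,\qquad g_2=\int_0^\infty t\,\|z-z'\|^2\,dt .$$

The path $t\mapsto tz$ runs from $0$ to $v$, with derivative $\Sigma A^{-2}v$. Because $E$ is symmetric,
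$$\tfrac12v^\top Ev=\int_0^\infty t\,z^\top E\,\Sigma A^{-2}v\,dt=\int_0^\infty t\,\big[z'^\top\tilde E+(z-z')^\top E+z'^\top(E-\tilde E)\big]\Sigma A^{-2}v\,dt .$$
For every $s>0$,
$$\int_0^\infty\frac{t^2s}{(s+t)^4}\,dt=\frac13,\qquad\int_0^\infty\frac{ts^2}{(s+t)^4}\,dt=\frac16 .$$
By Cauchy–Schwarz and the spectral theorem, the first two terms contribute at most $\sqrt{g_1/3}$ and $\sqrt{g_2/6}$ in absolute value. Their sum is at most $\sqrt{g/2}$.

For the third term, $t\|z'\|\le1$ and $\|\Sigma A^{-2}\|\le\min\{1,\ 1/(4t),\ \kappa/t^2\}$. It therefore contributes at most $\sigma(2+\frac14\log\kappa)$. ∎

### A.5 Proof of Proposition 5

Put $E=(J-M)/(2\Lambda)$, $\tilde E=(\tilde J-M)/(2\Lambda)$ and $\tilde E_l=P_l\tilde EP_l$. Then $E$ is symmetric, $\|E\|\le\|E\|_{\rm row}\le1$ and $\|\tilde E-E\|\le\sigma$. For the analysis, answer any query outside the cube exactly by $\tilde Jx$. Step 2 shows that no such query occurs on the event we consider.

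Define the noiseless recursion
$$\Gamma_0=I,\qquad\Sigma_l=P_l\Gamma_lP_l,\qquad\Gamma_{l+1}=\Sigma_l+\tilde E_l\Sigma_l\tilde E_l^\top .$$
By induction, $\Gamma_{l+1}\succeq\Sigma_l\succeq P_l$. The matrices $\Gamma_0,\dots,\Gamma_{j+1}$ are determined before run $j$ begins.

**Step 1: each run tracks the recursion.** Condition on the history before run $j$. We claim that for each $l\le j+1$ and each fixed $H\succeq0$, except with probability $l(N+2)e^{-k}$,
$$\big|\operatorname{tr}(HG_l)-\operatorname{tr}(H\Gamma_l)\big|\le\frac l{2k}\operatorname{tr}(H\Gamma_l).\tag{7}$$
This is trivial for $l=0$. To pass from $l$ to $l+1$, set
$$H'=P_l(H+\tilde E_l^\top H\tilde E_l)P_l,\qquad\gamma=\operatorname{tr}(H\Gamma_{l+1})=\operatorname{tr}(H'\Gamma_l),$$
and apply (7) at level $l$ to $H'$.

Given $G_l$, the average $X=N^{-1}\sum_mx_m^\top H'x_m$ is a weighted sum of independent chi-squared variables, with mean $\operatorname{tr}(H'G_l)$. Bernstein's inequality gives, except with probability $2e^{-k}$,
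$$|X-\operatorname{tr}(H'G_l)|\le C\sqrt{k/N}\ \operatorname{tr}(H'G_l).\tag{8}$$
In particular $X\le3\gamma$.

Next, $u_m=\tilde E_lx_m+\zeta_m$, where $\zeta_m=3\sqrt k\,P_l\xi_m/\Lambda$. By (3), except with probability $Ne^{-k}$, every $m$ satisfies
$$\zeta_m^\top H\zeta_m\le9k^{-3}\operatorname{tr}(P_lHP_l)\le9k^{-3}\gamma .$$
Cauchy–Schwarz then gives $|\operatorname{tr}(HG_{l+1})-X|\le Ck^{-3/2}\gamma$. The two new errors total at most $Ck^{-3/2}\gamma\le\gamma/(2k)$, which proves (7).

**Step 2: the good event.** In every run, apply (7) to $H=e_ie_i^\top$ for all $i$ and $l$. The rule defining $S_{j+1}$ then implies
$$(\Gamma_{j+1})_{ii}\le8\ \text{ for }i\in S_{j+1},\qquad(\Gamma_{j+1})_{ii}>2\ \text{ for }i\in S_j\setminus S_{j+1}.\tag{9}$$
Each sampled coordinate thus has conditional variance at most $16$. It exceeds $6\sqrt k$ in absolute value with probability at most $2e^{-k}$.

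At level $l$ of run $l$, also apply (7) and (8) to the matrix $\tilde E_l^\top\tilde E_l$. This gives
$$\frac1N\sum_m\|\tilde E_lx_m\|^2\ge\frac14\operatorname{tr}(\tilde E_l\Sigma_l\tilde E_l^\top).\tag{10}$$
By a union bound, with probability at least $1-Cnk^7e^{-k}$, both (9) and (10) hold throughout and every query lies in the cube. We work on this event.

**Step 3: many coordinates are removed.** Suppose that $\|E\|_\square\ge\epsilon n$ but $n-|S_k|<\epsilon n/8$. By polarization, some $u\in[-1,1]^n$ has $|u^\top Eu|\ge\epsilon n/2$. Replacing $u$ by $P_ku$ changes this form by at most $2(n-|S_k|)$. So there is a unit vector $v$ supported on $S_k$ with $|v^\top Ev|\ge\epsilon/4$.

Regard $\Sigma_l$ and $\Gamma_{l+1}$ as matrices indexed by $S_l$. By (9), $I\preceq\Sigma_l\preceq8nI$. Since $\sigma(4+\log(8n))\le\epsilon/8$, Lemma 4 applied to $P_lEP_l$ and $\tilde E_l$ gives
$$v^\top(\log\Gamma_{l+1})v\ge v^\top(\log\Sigma_l)v+\epsilon^2/128 .$$
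Moreover,
$$v^\top(\Gamma_{l+1}+tI)^{-1}v=\max_z\big\{2v^\top z-z^\top(\Gamma_{l+1}+tI)z\big\}\ge v^\top(\Sigma_{l+1}+tI)^{-1}v,$$
by restricting $z$ to $S_{l+1}$. Formula (6) then gives $v^\top(\log\Sigma_{l+1})v\ge v^\top(\log\Gamma_{l+1})v$. Summing over $l$ yields $\log(8n)\ge k\epsilon^2/128$, which contradicts the choice of $k$.

**Step 4: a large residual.** We have shown that $\|E\|_\square\ge\epsilon n$ forces $n-|S_k|\ge\epsilon n/8$. For $i\in S_j\setminus S_{j+1}$, (9) gives
$$\sum_{l\le j}(\tilde E_l\Sigma_l\tilde E_l^\top)_{ii}=(\Gamma_{j+1})_{ii}-1>1 .$$
Hence $\operatorname{tr}(\tilde E_l\Sigma_l\tilde E_l^\top)\ge\epsilon n/(8k)$ for some $l<k$. By (10), some query $x=x_m/(6\sqrt k)$ satisfies
$$\|\tilde Ex\|^2\ge\frac{\epsilon n}{1152k^2}\ge\frac n{k^3}.$$
Multiplying by $(2\Lambda)^2\ge4$ finishes the proof. ∎

### A.6 Proof of Theorems 6 and 7

Since $0\le\Psi\le\Lambda^2n$ on $\mathcal J$, there are at most $2\Lambda^2k^4+1$ rounds. The trial therefore makes at most $Ck^{10}$ queries and lasts at most $Ck^{23}$ periods.

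Except with probability $Cnk^{11}e^{-k}\le\epsilon/n$, the pilot succeeds, Proposition 5 applies in every round, and every query has $\|\xi\|_\infty\le\sigma$. The last statement uses (3) with $H=e_ie_i^\top$. On this event $J\in\mathcal C_r$ for all $r$.

Suppose $\|J-J_r\|_\square\ge2\Lambda\epsilon n$, and let $x$ be the query from Proposition 5. Since $J_{r+1}\in\mathcal C_{r+1}$, we have $\|(J_{r+1}-\tilde J)x\|_\infty\le3\sigma$. With $D=J_{r+1}-J_r$, this gives
$$\|Dx\|\ge\sqrt n\,(2k^{-3/2}-3k^{-2})\ge\sqrt n\,k^{-3/2}.$$
Hölder's inequality and $n^{2/k}\le2$ imply
$$n/k^3\le\sum_i\|D_{i\cdot}\|_1^2\le2\sum_i\|D_{i\cdot}\|_q^2 .$$
For $1<q\le2$, the function $\frac12\|\cdot\|_q^2$ is $(q-1)$-strongly convex with respect to $\|\cdot\|_q$ (Ball et al., 1994). The matrix $J_r$ minimizes $\Psi$ over the convex set $\mathcal C_r$, which contains $J_{r+1}$. Therefore
$$\Psi(J_{r+1})-\Psi(J_r)\ge(q-1)\sum_i\|D_{i\cdot}\|_q^2\ge n/(2k^4),$$
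and the trial does not stop at round $r$. It follows that $\|J-\hat J\|_\square<2\Lambda\epsilon n$.

Finally,
$$\hat\theta(y,w)-\theta(y,w)=(\hat h-a-J\bar y)+\operatorname{diag}(\hat b-b)\,w+(\hat J-J)(y-\bar y).$$
Thus $\Delta\le2\sigma+2\Lambda\epsilon\le4\Lambda\epsilon$, which proves Theorem 6. For Theorem 7, apply Theorem 6 with $\epsilon^2/(8\Lambda)$ in place of $\epsilon$, and then apply Proposition 2. ∎

### A.7 Proof of Theorem 8

**The example.** Without treatment, every index is at most $-6$, where $\phi'\le e^{-6}<1/400$. A coupling with common uniform variables contracts the expected Hamming distance by a factor $1/4$ per period. This gives the stated $t_0$. The upper bounds on $V$ follow from $\phi(-5)<0.007$.

Under $J^s$, take $w=\mathbf 1$ and $\eta=-1$. If $y=y'$ indicates the larger camp, of size $\rho n$ with $\rho\ge1/2$, then $U=\rho(100\rho-14)n\ge18n$. The log-partition function equals $\mathbb EU$ plus the entropy, and $U\le100\sum_iy_i$. Hence
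$$18n\le100n\,V(\mathbf 1,-1)+2n\log2 .$$
This proves (1), by monotonicity in $\eta$.

If the average outcome is at most $0.005$, every unit is next active with probability at most $\phi(-5.5)<0.0041$, whatever the treatments. By Hoeffding's inequality, the next average exceeds $0.005$ with probability at most $e^{-2cn}$. A union bound covers $e^{cn}$ periods.

**A truncated model.** Let $Z_t=s^\top Y_t$ and $h_{it}=-106+100W_{it}$. Under $J^s$, the index is $h_{it}+100s_iZ_t/n$. Define a truncated model by projecting $Z_t$ onto $[-A,A]$ in this formula, where $A=n^{0.53}$. We first show that for any design with $T\le n^{1/4}$, the mixture of truncated models is asymptotically indistinguishable from $\mathbb P_0$.

Let $L_s=\prod_t\ell_{s,t}$ be the likelihood ratio of the truncated model. Let $s,s'$ be independent and uniform, and independent of data drawn from $\mathbb P_0$. At time $t$, put $p_i=\phi(h_{it})$. Let $d_i,d_i'=O(A/n)$ be the changes in this probability under $s$ and $s'$. Taylor expansion gives
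$$\mathbb E[\ell_{s,t}\ell_{s',t}\mid s,s',\text{past},W_t]=\prod_i\Big(1+\frac{d_id_i'}{p_i(1-p_i)}\Big)\le\exp\Big(C\,\frac{A^2|O_t|+A^3}{n^2}\Big),$$
where $O_t=\sum_is_is_i'p_i(1-p_i)$.

Let $\mathcal G=\{\max_t|O_t|\le n^{0.67}\}$. Iterated conditioning gives $\mathbb E[L_sL_{s'}\mathbb 1_{\mathcal G}]\le\exp(Cn^{-0.02})$. Hoeffding's inequality, conditionally on the data, gives $\mathbb P(\mathcal G^c)\le2T\exp(-n^{0.34}/2)$.

Each coordinate's likelihood ratio has conditional fourth moment at most $1+Cd_i^2$, so $\mathbb EL_s^4\le\exp(CTA^2/n)\le\exp(Cn^{0.31})$. By Hölder's inequality, $\mathbb E[L_sL_{s'}\mathbb 1_{\mathcal G^c}]\to0$. The chi-squared divergence of the mixture from $\mathbb P_0$ therefore tends to zero.

The true and truncated models can be coupled to agree until $|Z_t|>A$. It remains to show that this event has vanishing probability.

**Part 1.** Write
$$Z_{t+1}=\sum_is_i\phi(h_{it})+\sum_is_i\big[\phi(h_{it}+100s_iZ_t/n)-\phi(h_{it})\big]+\zeta_t,$$
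where $\zeta_t$ is a sum of $n$ conditionally independent, centered, bounded terms. For a non-adaptive design, $W$ is independent of $s$. The first and last terms are thus each at most $A/4$ in absolute value, except with probability $C\exp(-cn^{0.06})$. If $|Z_t|\le A$, the middle term is at most $A/2$ in absolute value for large $n$, since $100e^{-6}<1/4$. Induction from $Z_0=0$ and a union bound finish the proof.

**Part 2.** Let $I_t$ be the mutual information between $s$ and the history through $Y_t$, including the design's randomness. Given this history, $W_t$ carries no further information about $s$. Bernoulli laws whose logits differ by $u$ have Kullback–Leibler divergence at most $u^2/8$. Comparing each transition with the transition under $J=0$ gives
$$I_{t+1}\le I_t+C\,\mathbb EZ_t^2/n .$$
For fixed $y\in\{0,1\}^n$, we have $\mathbb E_s\exp((s^\top y)^2/(4n))\le\sqrt2$. The Donsker–Varadhan inequality then gives $\mathbb EZ_t^2\le4n(I_t+1)$. Since $I_0=0$, we obtain $I_t+1\le C^t$. Markov's inequality yields
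$$\mathbb P\Big(\max_{t\le T}|Z_t|>A\Big)\le4TC^Tn^{-0.06},$$
which tends to zero when $T\le c\log n$ with $c$ small.

**Part 3.** Take $J=100\,\mathbf 1\mathbf 1^\top/n$, $a_i=-106$ and $b_i=56\pm10/n$, with a common sign for all units. The two models have the same untreated dynamics, which mix as in the example. With $m=\sum_iy_i$ and $m'=\sum_iy_i'$,
$$U_{\mathbf 1,0}=\frac{100}n\Big(m-\frac n2\Big)\Big(m'-\frac n2\Big)-25n\pm\frac{10}n(m+m').$$
The first term is $25n$ at $m=m'=n$, and at most $6.25n$ when $|m+m'-n|<n/2$. The latter region therefore has stationary mass at most $4^ne^{-18.75n+20}=o(1)$.

Flipping all bits maps $\{m+m'\le n/2\}$ onto $\{m+m'\ge3n/2\}$. It preserves the first term and raises $m+m'$ by at least $n$. With the plus sign, the lower region thus has mass at most $e^{-10}$, and $V(\mathbf 1)\ge0.7$ for large $n$. By symmetry, $V(\mathbf 1)\le0.3$ with the minus sign.

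Under any design, the Kullback–Leibler divergence between the two trials is at most $Tn(20/n)^2/8=50T/n$. Pinsker's inequality completes the proof. ∎
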